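# Tractable Optimism from Any Bandit Algorithm: Reducing Reinforcement Learning to Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic reinforcement learning (RL) needs uncertainty estimates, and computable ones have been built one function class at a time. We show that they can be extracted from an arbitrary bandit algorithm. Let $\mathcal F$ be any symmetric function class containing the one-step backups of an MDP with horizon $H$ and $A$ actions. Suppose that contextual bandits over $\mathcal F$, with $m$ arms and known reward offsets, can be solved in polynomial time with regret $Dm^{\kappa}\sqrt T$ for some $\kappa<1/2$. Then the MDP can be learned in polynomial time with regret $\mathrm{poly}(D,H,\log AK)\sqrt K$ over $K$ episodes. The reduction is black-box, and assumes no eluder dimension, covering number, planner or simulator. Since bandits are the case $H=1$, efficient bandit learning, efficient optimistic prediction and efficient RL are equivalent. The threshold is sharp: at $\kappa=1/2$, every black-box reduction needs exponential resources.

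## 1 Introduction

An RL agent must plan to reach states it has never seen. The usual solution is optimism, which overvalues whatever is uncertain. Pacchiano et al. (2021) asked how optimism can be made tractable for rich function approximators. They proposed taking the maximum of a few noisy estimates, each of which overestimates with constant probability. Their regret bounds are tabular, and beyond that case their evidence is empirical.

Later guarantees for general function classes typically assume a bounded eluder dimension, a bounded covering number and an optimization oracle for the class. These conditions are sufficient, but they leave two basic questions open. For which classes is exploration tractable? And is there a class in which exploration is tractable while optimism is not?

We answer both questions for classes closed under one-step backups, when regret is required to be polylogarithmic in the number of actions. Our contributions are as follows.

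**Extracting optimism from a bandit algorithm.** Take any contextual bandit algorithm that improves polynomially on the unstructured $\sqrt m$ dependence on the number of arms. We turn it into a supervised learner that is optimistic at every point and accurate on its training distribution. The bandit algorithm need not be optimistic or expose any estimates.

**Turning optimism into exploration at the same rate.** An ensemble of such learners solves RL with no loss in the exponent of $K$. Together, the two steps reduce RL to contextual bandits.

**Locating the threshold.** We prove that a bandit algorithm with $\sqrt m$ dependence is not enough.

Section 2 gives the setting and earlier work. Section 3 states the algorithms and their guarantees, and Section 4 explains where the optimism comes from. Section 5 gives the lower bound, Section 6 discusses scope, and Section 7 concludes. Full proofs are in the appendix.

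## 2 Background and Related Work

Let $\mathcal F$ be a class of functions $\mathcal Z\to[-1,1]$ with $\mathcal F=-\mathcal F$. We adjoin to $\mathcal Z$ a symbol $\bot$ with $f(\bot)=0$ for all $f$, so that an action can have a known mean.

We consider an episodic MDP with an arbitrary state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, horizon $H$, transitions $P_h$ and initial distribution $P_0$. The learner knows maps $\phi_h:\mathcal S\times\mathcal A\to\mathcal Z$ and offsets $b_h:\mathcal S\times\mathcal A\to[-1,1]$. After playing $a$ in state $s$ at step $h$, it observes $y\in[-2,2]$ and the next state $s'$, and earns $b_h(s,a)+y$. The mean reward is $r_h(s,a)$. All maps are taken to be measurable.

A *target* at step $h$ is one of $g=y$, $g=-y$, or, for $h<H$, $g=v(s')$ with $v:\mathcal S\to[-1,1]$. Its *backup* is $\bar g(s,a)=\mathbb E[g\mid s_h=s,a_h=a]$.

**Assumption 1 (Closedness).** For every step $h$ and target $g$, there is $f\in\mathcal F$ with $\bar g=f\circ\phi_h$.

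We call such a process an $\mathcal F$-MDP. This is the closedness condition of Wang et al. (2020), with rewards and transitions treated separately. Mean rewards lie in $[-2,2]$. For $K\ge2$ episodes, the expected regret is

$$R(K)=\mathbb E\sum_{k=1}^K\big(V(\pi^*)-V(\pi_k)\big).$$

An *$\mathcal F$-bandit* with $m$ arms is the following special case with $H=1$. Each round shows a context $((z_a,b_a))_{a\le m}\in(\mathcal Z\times[-1,1])^m$, drawn i.i.d. from an unknown distribution. Arm $a$ returns a label $y\in\{-2,2\}$ with mean $f(z_a)$, for an unknown $f\in\mathcal F$, and pays $b_a+y$.

Running times use unit-cost real arithmetic and unit-cost access to $\phi_h$ and $b_h$.

**Table 1.** Routes to tractable exploration.

| Work | Structure | Subroutine |
|---|---|---|
| Pacchiano et al. (2021); Cassel and Rosenberg (2026) | tabular | ensembles |
| Jin et al. (2020) | linear MDP | ridge regression |
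| Wang et al. (2020); Kong et al. (2021); Agarwal et al. (2023) | closedness, eluder dimension, covering number | optimization over $\mathcal F$ |
| Ishfaq et al. (2021) | as above, with anti-concentration | perturbed least squares |
| Rohatgi and Foster (2025) | block MDP | two-context regression |
| **Theorem 1** | closedness | any $\mathcal F$-bandit algorithm with $\kappa<1/2$ |

The closest work concerns which oracles RL needs. Golowich et al. (2024) showed that regression does not suffice in block MDPs. Rohatgi and Foster (2025) identified a necessary and sufficient oracle for reward-free exploration in that model. Our equivalence holds for arbitrary closed classes, concerns reward maximization, and preserves $\sqrt K$ regret.

Earlier reductions to bandits or online learning keep one learner per state (Kash et al., 2024) or use a generative model (Cheng et al., 2020). The KWIK framework (Li et al., 2008) reduces RL to learners that recognize their own ignorance on adversarial inputs, whereas our learners only see i.i.d. data. Hu et al. (2026) work with density estimation and planning oracles. Fan (2026) handles the weaker assumption of Bellman completeness, for linear classes. To our knowledge, no reduction from online RL to contextual bandits was known for arbitrary closed classes.

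## 3 Algorithms

We are given a bandit algorithm $\mathsf{Alg}$, which is told $m$ and its horizon $T$. By imposing a clock, we may assume that it returns an action within its time bound on every input.

**Assumption 2 (Bandit algorithm).** There are $D\ge1$ and $0\le\kappa<\alpha\le1/2$ such that $\mathsf{Alg}$ has expected regret at most $Dm^\kappa T^{1-\alpha}$ on every $\mathcal F$-bandit with $m\le K$ arms and $T\le K$ rounds.

Logarithmic factors can be absorbed in $D$. The condition $\kappa<\alpha$ says that sample complexity is sublinear in the number of arms. For example, suppose $O(m^{1-c}\epsilon^{-p})$ rounds suffice for expected suboptimality $\epsilon$, with $0<c\le 1\le p$. Then explore-then-commit gives $\alpha=1/(p+1)$ and $\kappa=(1-c)\alpha$.

**Theorem 1.** *Under Assumptions 1 and 2, let*

$$\beta=\alpha\Big(1+\frac{3(1-2\alpha)}{2(\alpha-\kappa)}\Big)^{-1}.$$

*There is an algorithm, accessing $\mathcal F$ only through $\mathsf{Alg}$, with*

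$$R(K)\le (D\log_2 2K)^{c}\,H^{15/2}\log^{5/2}(AK)\,K^{1-\beta},$$

*where $c$ depends only on $\alpha$ and $\kappa$. Its running time is polynomial in $K$, $H$, $A$ and the running time of $\mathsf{Alg}$. If $\alpha=1/2$, then $\beta=1/2$.*

The theorem follows by combining Theorems 2 and 3 below.

### 3.1 Optimistic Predictors

Pacchiano et al. split regret into an optimism term and an estimation error term. We impose the same two requirements on a supervised learner.

**Definition 1.** An *optimistic predictor* for $\mathcal F$ with error $\varepsilon(n)$ receives $n$ i.i.d. pairs $(z,y)$, where $z\sim\mu$ and $y\in\{-2,2\}$ has conditional mean $f(z)$. It returns a random function $\tilde f:\mathcal Z\to[-1,1]$. For every $\mu$ and every $f\in\mathcal F$, it satisfies:

- **Optimism:** $\mathbb P\big(\tilde f(z)\ge f(z)\big)\ge1/2$ for each fixed $z\in\mathcal Z$.
- **Estimation error:** $\mathbb E\int(\tilde f-f)_+\,d\mu\le\varepsilon(n)$.

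Optimism is required at every point, even outside the support of $\mu$. Accuracy is required only on average under $\mu$.

**Corollary 1.** *For any sequence of classes $\mathcal F_d$ as in Section 2, the following are equivalent.*

1. *For some $\kappa<1/2$, $\mathcal F_d$-bandits have a polynomial-time algorithm with regret $\mathrm{poly}(d,\log mT)\,m^\kappa\sqrt T$.*
2. *$\mathcal F_d$ has an optimistic predictor with error $\mathrm{poly}(d,\log n)/\sqrt n$ that is trained and evaluated in polynomial time.*
3. *$\mathcal F_d$-MDPs have a polynomial-time algorithm with regret $\mathrm{poly}(d,H,\log AK)\sqrt K$.*

*Proof.* Theorem 2 gives $1\Rightarrow2$, Theorem 3 gives $2\Rightarrow3$, and taking $H=1$ gives $3\Rightarrow1$. ∎

### 3.2 From Bandits to Optimistic Predictors

We first fit an estimate $\hat f$. To decide whether to trust it at a point $z$, we hide $z$ among decoys drawn from $\mu$, run $\mathsf{Alg}$ on synthetic labels generated from $\hat f$, and see whether it investigates $z$.

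Fix $n\le K$. Put $L=\lceil\log_2 2n\rceil$, $\theta=1/(8L)$ and $\mathcal T=\{1,\tfrac12,\dots,2^{1-L}\}$. For $\tau\in\mathcal T$, let $m$ be the least positive multiple of $4L$ with

$$m^{\alpha-\kappa}\ge4D\theta^{-3}\tau^{2\alpha-1},\tag{1}$$

and set

$$N_0=\Big\lceil\big(3LD\,m^{3/2}\theta^{-2}\tau^{-1}\big)^{1/\alpha}\Big\rceil,\qquad N(\tau)=LN_0+m.\tag{2}$$

**Algorithm 1: Screen($\tau$).** The input is $N(\tau)$ labelled samples. The output is a function $\hat f$ and a set $\Phi\subseteq\mathcal Z$ of flagged points.

1. **Fit.** Start from $\hat f_0=0$. For $i=0,\dots,L-1$:
   - Run $\mathsf{Alg}$ for $N_0$ rounds on fresh samples. A sample $(z,y)$ is shown as the context $((z,0),(\bot,\hat f_i(z)))$. The first arm returns $y$, and the second returns a fair $\pm2$.
   - Freeze $\mathsf{Alg}$, with its random bits, just before a uniformly random round. Let $\xi_i(z)=1$ if this copy picks the first arm in the context built from $z$, and $\xi_i(z)=-1$ otherwise.
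   - Set $\hat f_{i+1}=\hat f_i+2^{-i-1}\xi_i$.

   Put $\hat f=\hat f_L$.
2. **Decoys.** Store $m-1$ further sample points, a uniform position $\iota\in[m]$, and random seeds for step 3.
3. **Flag.** To test a point $z$, insert it among the decoys at position $\iota$. Give each of the $m$ points $z'$ the offset $-\hat f(z')$. For each $\sigma\in\mathcal T$ with $\sigma\ge\tau$, put
$$B_\sigma=\lceil\theta^2/\sigma^2\rceil,\qquad T_\sigma=\frac{mB_\sigma}{2L},$$
and run $\mathsf{Alg}$ on this fixed context for $T_\sigma$ rounds. A pull of $z'$ receives a synthetic $\pm2$ label with mean $\hat f(z')$. Put $z\in\Phi$ if, for some $\sigma$, arm $\iota$ is selected at least $B_\sigma$ times.

Screening clears at least half of the probability mass on average. We then repeat it on what remains. This is how learners that may abstain (Rivest and Sloan, 1988) are boosted by Kane et al. (2017).

**Algorithm 2: Optimistic predictor.** Form $L$ batches of $\lfloor n/L\rfloor$ samples, and let $\mathcal Z_0=\mathcal Z$. For $j=0,\dots,L-1$:

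1. Keep the samples of batch $j$ that fall in $\mathcal Z_j$, and let $n_j$ be their number.
2. Let $\tau_j$ be the smallest $\tau\in\mathcal T$ with $N(\tau)\le n_j$, and run Screen($\tau_j$) to get $(\hat f^{(j)},\Phi_j)$. If there is no such $\tau$, put $\tau_j=2$, $\hat f^{(j)}=0$ and $\Phi_j=\emptyset$.
3. Set $\mathcal Z_{j+1}=\mathcal Z_j\cap\Phi_j$, and define $\tilde f=\min\{1,\hat f^{(j)}+\tau_j\}$ on $\mathcal Z_j\setminus\mathcal Z_{j+1}$.

Define $\tilde f=1$ on $\mathcal Z_L$.

**Theorem 2.** *Under Assumption 2, for $n\le K$, Algorithm 2 is an optimistic predictor with*

$$\varepsilon(n)\le(D\log_2 2K)^{c}\,n^{-\beta},\qquad c=c(\alpha,\kappa).$$

*Training and evaluation take time polynomial in $n$ and the running time of $\mathsf{Alg}$.*

### 3.3 From Optimistic Predictors to RL

Put $M=\lceil\log_2(A^HK^2)\rceil$, $E=\lceil\log_2K\rceil$ and $I=\lceil2H^2\log A\rceil$. Write $[x]_a^b$ for $x$ clipped to $[a,b]$.

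All interaction with the MDP occurs in *calls* $\mathrm{Up}_h(g,\pi)$. A call trains $M$ predictors, each on its own $n$ fresh episodes of the policy $\pi$. An episode supplies the point $\phi_h(s_h,a_h)$ and the value of $g$, rounded to $\pm2$ without bias. The call returns the maximum of the $M$ predictors, composed with $\phi_h$. This is the ensemble rule of Pacchiano et al. As in Kayal et al. (2025), we use one transition per episode to preserve independence.

We maintain nonempty sets $\mathcal A_h(s)$ of *active* actions. The next routine bounds one backup from both sides, with a small average width under every policy that uses active actions.

**Algorithm 3: Bracket($h,g$).** Initialize $u\equiv1$, $l\equiv-1$, and $U_i\equiv1$ for $i\le h$. Repeat the following epoch $E$ times.

1. For $t=1,\dots,I$, define
$$\pi^t_i(a\mid s)\propto\mathbf 1\{a\in\mathcal A_i(s)\}\exp\Big(\frac2H\sum_{t'<t}\frac{Q^{t'}_i(s,a)}{U_i(s)}\Big),\qquad i\le h.$$
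After step $h$, let $\pi^t$ be uniform on active actions. Compute $u^t=\mathrm{Up}_h(g,\pi^t)$ and $l^t=-\mathrm{Up}_h(-g,\pi^t)$. Writing $V_i^t(s)=\sum_a\pi_i^t(a\mid s)Q_i^t(s,a)$, compute
$$Q_h^t=\Big[\frac{u^t-l^t}2\Big]_0^{U_h},\qquad Q_i^t=\big[\mathrm{Up}_i(V^t_{i+1},\pi^t)\big]_0^{U_i}\quad(i=h-1,\dots,1).$$
2. Update $u\leftarrow\min\{u,\min_tu^t\}$, $l\leftarrow\max\{l,\max_tl^t\}$, and
$$U_i\leftarrow\min\Big\{U_i,\ \frac1I\sum_tV_i^t+\frac{h-i+1}{2H}U_i\Big\}.\tag{3}$$

Return $u$, $l$ and $U_1,\dots,U_h$.

Exponential weights with optimistic evaluation is a known technique (Agarwal et al., 2020; Liu et al., 2023). Its usual analysis needs $\epsilon^{-2}$ rounds to reach accuracy $\epsilon$, which would spoil the $\sqrt K$ rate here. Dividing the gains by $U_i(s)$ and applying (3) instead halves the optimization error in each epoch.

The brackets drive action elimination (Even-Dar et al., 2006).

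**Algorithm 4: Ensemble elimination.** Start with all actions active. In phase $j=0,1,\dots$, use $n=2^j$. Stop as soon as $K$ episodes have been played.

1. Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, let $u^{r}$ and $u^{P}$ be the upper functions returned by Bracket($h,y$) and Bracket($h,\hat V_{h+1}/(2H)$). At $h=H$, skip the second and take $u^P=0$. Put
$$\hat Q_h=\big[b_h+u^r+2Hu^P\big]_{-2(H-h+1)}^{2(H-h+1)},\qquad \hat V_h(s)=\max_{a\in\mathcal A_h(s)}\hat Q_h(s,a).$$
2. Let $W_i$ be $4H$ times the sum of the functions $U_i$ returned by this phase's brackets at steps $h\ge i$.
3. Keep $a\in\mathcal A_h(s)$ active if $\hat Q_h(s,a)\ge\hat V_h(s)-W_h(s)$.

**Theorem 3.** *Suppose Assumption 1 holds, and $\mathcal F$ has an optimistic predictor with $\varepsilon(n)\le Gn^{-\beta}$ for $n\le K$, where $G\ge1$ and $0<\beta\le1/2$. Then Algorithm 4 satisfies*

$$R(K)\le C\,G\,H^{15/2}\log^{5/2}(AK)\,K^{1-\beta}$$

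*for a universal constant $C$. It trains at most $K$ predictors, and uses $\mathrm{poly}(K,H,A)$ predictor evaluations and arithmetic operations.*

## 4 Anti-concentration and Optimism

Pacchiano et al. obtain optimism from the anti-concentration of Gaussian noise. Here it comes from the regret guarantee of $\mathsf{Alg}$, which forces the algorithm to investigate an underestimated arm. The next two lemmas assume $N(\tau)\le n\le K$.

**Lemma 1 (Fitting).** *The output of Screen($\tau$) satisfies $\mathbb E\int|\hat f-f|\,d\mu\le\theta^2\tau m^{-3/2}$.*

**Lemma 2 (Flagging).** *The output of Screen($\tau$) satisfies:*

- *(a) For every $z\in\mathcal Z$, $\ \mathbb P\big(z\notin\Phi\text{ and }f(z)>\hat f(z)+\tau\big)\le3\theta$.*
- *(b) $\mathbb E\,\mu(\Phi)\le1/2$.*

**Why synthetic labels suffice.** Suppose $\hat f$ underestimates $f(z)$ by about $\sigma$. With real labels, $z$ would be the best arm and $\mathsf{Alg}$ would pull it often. Until it has been pulled about $\sigma^{-2}$ times, real and synthetic labels are hard to distinguish. So the synthetic run also pulls it that often, although we never obtain a label at $z$.

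A typical point from $\mu$, on the other hand, is exchangeable with the decoys. The run is too short to investigate most of them, and $\kappa<\alpha$ is what allows so short a run.

This is the change of measure behind bandit lower bounds (Auer et al., 2002), used as an algorithm. The fitting step is a bisection variant of the probing reduction of Langford and Zadrozny (2005).

**Comparison with eluder dimension.** The conditions of Corollary 1 can hold when eluder bounds are vacuous. Let $\mathcal F$ be the step functions on $[0,1]$ with at most one jump. Its eluder dimension and its sup-norm covering numbers at small scales are infinite.

For each side of $z$, minimize over $k$ the mean of the $k$ nearest labels on that side plus $\sqrt{8\log(2n)/k}$. Count ties on both sides, and give an empty side the value $1$. Predict the larger of the two values, clipped to $[-1,1]$. Since $f$ is monotone, Hoeffding's inequality and a union bound over $k$ give optimism.

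If $z$ has $k$ neighbours from its own piece on each side, the expected overshoot is $O(\sqrt{\log(2n)/(k+1)})$. For $z\sim\mu$, its rank among all $n+1$ points is uniform, and each maximal value of $k$ occurs for at most four ranks. Hence $\varepsilon(n)=O(\sqrt{\log(2n)/n})$.

## 5 The Square-Root Barrier

Regression alone yields bandit algorithms with $\sqrt m$ dependence (Foster and Rakhlin, 2020). We now show that Theorem 1 cannot be extended to them.

A *black-box reduction* knows $\mathcal Z,\mathcal S,\mathcal A,\phi$ and $b$, and may use unlimited computation. Apart from playing episodes, it learns about $\mathcal F$ only by querying $\mathsf{Alg}$. A query of length $t$ specifies $m$, $T$, a random seed, an arbitrary history of $t-1$ rounds and a new context. It is answered with the next action. The reduction may therefore rewind $\mathsf{Alg}$ and feed it fabricated data, as ours does.

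**Theorem 4.** *For every $H\ge3$ there is a family of triples $(\mathcal F_\omega,\mathcal M_\omega,\mathsf{Alg}_\omega)$, with common $\mathcal Z,\mathcal S,\mathcal A,\phi,b$, such that:*

1. *$\mathcal M_\omega$ is an $\mathcal F_\omega$-MDP with two actions and states of $O(H)$ bits.*
2. *$\mathsf{Alg}_\omega$ has regret $O(H\sqrt{mT\log 2T})$ on every $\mathcal F_\omega$-bandit.*
3. *Every black-box reduction that plays $K$ episodes and makes queries of total length at most $q$, with $K+q\le2^{H-2}$, has $R(K)\ge K/2$ for some $\omega$.*

The MDP is a combination lock with encrypted states, each of which is, on its own, independent of everything the learner sees. That idea is due to Golowich et al. (2024). Our addition is a bandit algorithm that is correct on all instances and yet reveals nothing when run on fabricated data.

## 6 Optimism in Deep RL

For a given architecture, Theorem 3 leaves one supervised task: satisfy Definition 1. Corollary 1 shows that this task cannot be avoided by any efficient algorithm with $\sqrt K$ regret and polylogarithmic dependence on $A$.

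Pacchiano et al. observed that an optimistic agent tends to exploit its least accurate ensemble member. In our analysis, a member's overshoot is charged only under the policy that trained it. Widths under all other policies are controlled by the functions $U_i$.

The results have limits. Closedness is stronger than Bellman completeness. Unrestricted neural networks already have exponential bandit lower bounds (Dong et al., 2021), so we do not obtain efficient RL for them. The polynomial factors are large: for $\alpha=1/2$ and $\kappa=0$, the proof gives $\tilde O(D^4H^{15/2}\sqrt K)$. We make no empirical claims.

## 7 Conclusion and Future Work

For closed function classes, long-horizon exploration reduces to the one-step problem as soon as the latter can be solved with a polynomial improvement over $\sqrt m$. In that regime, tractable optimism exists whenever any tractable algorithm does. It remains open to find the optimal dependence on $D$ and $H$, and to decide whether the exponent can be preserved when $\alpha<1/2$.

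# Appendix

## A Optimism

Whenever Screen($\tau$) is run, $N(\tau)\le n\le K$. For $\tau\le\sigma\le1$ we have $\theta^2/\sigma^2\le B_\sigma\le2/\sigma^2$. Since $m\ge4L$ and $1/(2L)=4\theta$,

$$T_\sigma\ge2B_\sigma,\qquad \frac{\theta^3m}{\sigma^2}\le T_\sigma\le\frac m{\tau^2}\le N_0.\tag{4}$$

Thus every run of $\mathsf{Alg}$ has at most $K$ arms and $K$ rounds.

### A.1 Proof of Lemma 1

We have $|\hat f_i|<1$, so all offsets are admissible. Write $e_i=f-\hat f_i$. Given the earlier stages, stage $i$ is an $\mathcal F$-bandit whose two arms have means $f(z)$ and $\hat f_i(z)$. The context of each round is independent of the state of $\mathsf{Alg}$ before that round. Dividing the regret bound by $N_0$ gives

$$\mathbb E\int|e_i|\,\mathbf 1\{\xi_ie_i<0\}\,d\mu\le\sqrt2\,DN_0^{-\alpha}.$$

Let $x_i=(|e_i|-2^{-i})_+$, so that $x_0=0$. At each point there are two cases.

- If $\xi_ie_i\ge0$, then $|e_{i+1}|=\big||e_i|-2^{-i-1}\big|$, so $x_{i+1}=x_i$.
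- If $\xi_ie_i<0$, then $|e_{i+1}|=|e_i|+2^{-i-1}$, so $x_{i+1}=|e_i|$.

Hence $|e_L|\le2^{-L}+\sum_{i<L}|e_i|\mathbf 1\{\xi_ie_i<0\}$. Since $2^{-L}\le1/n\le N_0^{-\alpha}$, the expected error is at most $3LDN_0^{-\alpha}$. By (2), this is at most $\theta^2\tau m^{-3/2}$. ∎

### A.2 Proof of Lemma 2

**(a)** Let $e=f-\hat f$ and $\zeta=\theta\tau/\sqrt m$. The decoys are independent of $\hat f$. By Lemma 1 and Markov's inequality, the probability that some decoy has $|e|>\zeta$ is at most $m\cdot\theta^2\tau m^{-3/2}/\zeta=\theta$.

Condition on $\hat f$, the decoys and $\iota$. Suppose that all decoys have $|e|\le\zeta$ and that $e(z)>\tau$. Since $e(z)\le2$, there is $\sigma\in\mathcal T$ with $\tau\le\sigma<e(z)\le2\sigma$. Write $B=B_\sigma$ and $T=T_\sigma$. Let $\mathcal N$ be the event that arm $\iota$ is selected fewer than $B$ times in $T$ rounds.

First consider a *real* run on the same context, in which labels have mean $f$. This is an $\mathcal F$-bandit whose arm means are the values of $e$. As $\zeta\le\sigma/2$, each decoy has gap at least $\sigma/2$. On $\mathcal N$, the gaps of the selected arms sum to at least $\sigma T/4$. By Assumption 2, (4) and (1),

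$$\mathbb P_{\rm real}(\mathcal N)\le\frac{4Dm^\kappa T^{-\alpha}}{\sigma}\le4Dm^{\kappa-\alpha}\theta^{-3\alpha}\sigma^{2\alpha-1}\le4Dm^{\kappa-\alpha}\theta^{-2}\tau^{2\alpha-1}\le\theta.$$

Now compare the real and synthetic runs. Stop each one after round $T$, or when arm $\iota$ is selected for the $B$-th time, before that label is revealed. The stopped history determines $\mathcal N$.

Two laws on $\{-2,2\}$ with means $p,p'\in[-1,1]$ have KL divergence at most $(p-p')^2/3$, by the bound $\mathrm{KL}\le\chi^2$. The stopped history contains at most $B-1$ labels from arm $\iota$ and at most $T$ from decoys. By the chain rule, the divergence between the two stopped runs is at most

$$\tfrac13\big(4\sigma^2(B-1)+T\zeta^2\big)\le\tfrac13(4\theta^2+\theta^2)\le2\theta^2.$$

Pinsker's inequality gives $\mathbb P_{\rm synthetic}(\mathcal N)\le2\theta$. If $z\notin\Phi$, then $\mathcal N$ occurs in the synthetic run. Adding the probability of an inaccurate decoy proves (a).

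**(b)** Draw $z\sim\mu$ independently. Given $\hat f$, the $m$ points of the context are i.i.d. and independent of $\iota$. The synthetic runs depend only on this context and on the seeds, so they are independent of $\iota$ too.

At scale $\sigma$, at most $T_\sigma/B_\sigma=m/(2L)$ arms are selected $B_\sigma$ times or more. Arm $\iota$ is among them with probability at most $1/(2L)$. There are at most $L$ scales. ∎

### A.3 Proof of Theorem 2

By (1) and (2), $N(\tau)\le(G_0/\tau)^{1/\beta}$ for all $\tau\in\mathcal T$, where $G_0=(2DL)^{c_0}$ and $c_0=c_0(\alpha,\kappa)$. We claim that

$$\tau_j\le2G_0(n_j+1)^{-\beta}.\tag{5}$$

If $\tau_j=2^{1-L}$, this follows from $\tau_j\le1/n\le 2/(n_j+1)$. Otherwise $\tau_j/2\in\mathcal T$ was unaffordable, so $n_j+1\le N(\tau_j/2)\le(2G_0/\tau_j)^{1/\beta}$. This also covers $\tau_j=2$.

Let $w_j=\mu(\mathcal Z_j)$. Given the earlier levels and $n_j$, the retained samples are i.i.d. from $\mu(\cdot\mid\mathcal Z_j)$, with the same regression function $f$. Lemmas 1 and 2 therefore apply to that distribution. The default output, which is also used when $w_j=0$, never underestimates and flags nothing.

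*Optimism.* If $\tilde f(z)<f(z)$, the event in Lemma 2(a) occurs at some level. This has probability at most $3\theta L<1/2$.

*Estimation error.* Given the earlier levels and $n_j$, level $j$ contributes at most $2w_j\tau_j$ in expectation. This follows from Lemma 1, and is immediate for the default output.

Given the earlier levels, $n_j$ is binomial with parameters $\lfloor n/L\rfloor$ and $w_j$. For $w_j>0$, this gives $\mathbb E[1/(n_j+1)]\le L/(nw_j)$. By (5) and Jensen's inequality, level $j$ contributes at most

$$4G_0w_j\Big(\frac L{nw_j}\Big)^\beta\le4G_0\Big(\frac Ln\Big)^\beta.$$

By Lemma 2(b), $\mathbb Ew_L\le2^{-L}$, so $\mathcal Z_L$ contributes at most $1/n$. In total, $\varepsilon(n)\le5G_0L^2n^{-\beta}$.

*Computation.* With the seeds stored, $\tilde f$ is a fixed function. Evaluating it takes at most $L^2$ queries to frozen copies of $\mathsf{Alg}$ and $L^2$ synthetic runs. Training consists of at most $L^2$ runs and $O(n)$ such evaluations. ∎

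## B Estimation Error

Every complete phase makes the same number $J$ of calls, and

$$J\le2H(H+1)EI=O\big(H^4\log^2(AK)\big).$$

### B.1 Calls and Bad States

The policy and target of a call are determined before its episodes are drawn. Given the past, each ensemble member therefore receives i.i.d. data with regression function in $\mathcal F$, and the members are independent. Define the *overshoot* of a call by $o=(\mathrm{Up}_h(g,\pi)-\bar g)_+$. Conditionally on the past, Definition 1 gives

$$\mathbb P\big(\mathrm{Up}_h(g,\pi)(s,a)<\bar g(s,a)\big)\le2^{-M}\quad\text{for each }(s,a),\qquad \mathbb E\,\mathbb E_\pi[o(s_h,a_h)]\le M\varepsilon(n).\tag{6}$$

Fix a complete phase. Call $(h,s)$ *bad* if some call at step $h$ in this phase underestimates its backup at $(s,a)$ for some $a$. Otherwise call it *good*.

Let $\psi_h(s)$ be the largest probability, over all policies started at $(h,s)$, of visiting a bad pair. Then $\psi_h(s)=1$ at bad pairs, and $P_h\psi_{h+1}(s,a)\le\psi_h(s)$ everywhere, with $\psi_{H+1}=0$.

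The law of $s_h$ under any policy is at most $A^{h-1}$ times its law under the uniform policy. The latter does not depend on the data. By (6) and a union bound over calls and actions, $\mathbb E\int\psi_1\,dP_0\le JA^H2^{-M}$. There are at most $K$ calls in all complete phases, so

$$\sum_{\text{complete phases}}\mathbb E\int\psi_1\,dP_0\le\frac1K.\tag{7}$$

### B.2 Brackets

**Lemma 3.** *The output of Bracket($h,g$) satisfies:*

- *(a) $l\le\bar g\le u$ at every good $(h,s)$, for all actions.*
- *(b) $u(s,a)-l(s,a)\le2U_h(s)$ for every $s$ and active $a$.*
- *(c) $P_iU_{i+1}(s,a)\le U_i(s)$ for $i<h$, every good $(i,s)$ and active $a$.*
- *(d) $\mathbb E\int U_1\,dP_0\le2HM\varepsilon(n)+1/K$.*

*Proof.* Part (a) follows from the definition of a good pair. Note also that (3) keeps $0<U_i\le1$.

Exponential weights with rate $\eta$, at most $A$ actions and gains in $[0,1]$ has regret at most $(\log A)/\eta+\eta I/8$ on every sequence of $I$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). We apply this at each state with $\eta=2/H$. For every $s$ and active $a$,

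$$\frac1I\sum_tQ_i^t(s,a)\le\frac1I\sum_tV_i^t(s)+\frac{U_i(s)}{2H}.\tag{8}$$

Parts (b) and (c) hold initially. Suppose they hold before an epoch, and use primes for the updated functions.

For (b), every $t$ satisfies

$$\frac{u'-l'}2\le\min\Big\{U_h,\frac{u^t-l^t}2\Big\}\le Q_h^t$$

at active actions. Averaging over $t$ and using (8) shows that $(u'-l')/2$ is at most both terms of the minimum in (3).

For (c), fix a good $(i,s)$ and an active $a$. Clipping gives $0\le V_{i+1}^t\le U_{i+1}$ everywhere, so $0\le P_iV_{i+1}^t(s,a)\le U_i(s)$. The call does not underestimate at $(s,a)$, hence $P_iV_{i+1}^t(s,a)\le Q_i^t(s,a)$. By (3) and (8),

$$P_iU'_{i+1}(s,a)\le\frac1I\sum_tQ_i^t(s,a)+\frac{h-i}{2H}U_i(s)\le\frac1I\sum_tV_i^t(s)+\frac{h-i+1}{2H}U_i(s).$$

Also $P_iU'_{i+1}(s,a)\le P_iU_{i+1}(s,a)\le U_i(s)$. Together these give (c) for $U'$.

For (d), at every state $Q_h^t$ is at most the average of the overshoots of the two calls at step $h$. For $i<h$, $Q_i^t$ is at most $P_iV_{i+1}^t$ plus the overshoot of the call at step $i$. All these calls use $\pi^t$. Unrolling along $\pi^t$ and applying (6) gives $\mathbb E\int V_1^t\,dP_0\le HM\varepsilon(n)$. By (3),

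$$\mathbb E\int U_1'\,dP_0\le HM\varepsilon(n)+\frac12\,\mathbb E\int U_1\,dP_0.$$

Iterating over $E$ epochs proves (d). ∎

### B.3 Elimination

Let $V^\circ$ and $Q^\circ$ be the optimal value functions when only the actions active at the start of the phase are allowed.

**Lemma 4.** *Every policy $\pi$ that uses only surviving actions satisfies*

$$V_1^\circ-V_1^\pi\le2HW_1+24H^3\psi_1.$$

*Some such policy satisfies $V_1^\circ-V_1^\pi\le8H^2\psi_1$.*

*Proof.* We have $0\le W_h\le8H^2$, and we set $W_{H+1}=0$. The quantity $r_h+P_h\hat V_{h+1}$ lies in the clipping interval of $\hat Q_h$. So at a good pair and an active action, Lemma 3(a)–(c) gives

$$0\le\hat Q_h-r_h-P_h\hat V_{h+1}\le W_h-P_hW_{h+1}.\tag{9}$$

Backward induction now shows that, at every state and active action,

$$-4H\psi_h\le\hat Q_h-Q_h^\circ\le W_h+4H\psi_h,\tag{10}$$

and that the same bounds hold for $\hat V_h-V_h^\circ$. At a bad pair, this is because $|\hat Q_h-Q_h^\circ|\le4H$. At a good pair, add $P_h(\hat V_{h+1}-V_{h+1}^\circ)$ to (9) and use $P_h\psi_{h+1}\le\psi_h$.

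Let $\Delta_h(s,a)=V_h^\circ(s)-Q_h^\circ(s,a)$. Telescoping gives

$$V_1^\circ(s_1)-V_1^\pi(s_1)=\sum_h\mathbb E_\pi[\Delta_h(s_h,a_h)\mid s_1].\tag{11}$$

By (10) and the elimination rule, each surviving action has $\Delta_h\le2W_h+8H\psi_h$.

The functions $Y_h=\min\{8H^2,W_h+8H^2\psi_h\}$ satisfy $P_hY_{h+1}\le Y_h$ at all active actions. At bad pairs this holds because $Y_h=8H^2$, and at good pairs it follows from (9). Since $W_h\le Y_h$,

$$\mathbb E_\pi[W_h(s_h)\mid s_1]\le W_1(s_1)+8H^2\psi_1(s_1),\qquad\mathbb E_\pi[\psi_h(s_h)\mid s_1]\le\psi_1(s_1).$$

Substituting in (11) proves the first claim.

For the second claim, fix $(h,s)$ and let $a^\circ$ be an active maximizer of $Q_h^\circ$. If it survives, we have a surviving action with gap zero. Otherwise, take an active maximizer $\hat a$ of $\hat Q_h$, which always survives. By (10),

$$Q_h^\circ(s,\hat a)\ge\hat V_h(s)-W_h(s)-4H\psi_h(s)>\hat Q_h(s,a^\circ)-4H\psi_h(s)\ge V_h^\circ(s)-8H\psi_h(s).$$

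So every state has a surviving action with gap at most $8H\psi_h$. Apply (11) to the policy that selects these actions. ∎

### B.4 Proofs of Theorems 3 and 1

Phase $j$ has at most $JM2^j$ episodes. Phase $0$ costs at most $4H\min\{K,JM\}\le4H(JM)^\beta K^{1-\beta}$.

A phase $j\ge1$ starts only if $JM2^{j-1}\le K$. Its policies use only actions that survived phase $j-1$. Apply the second claim of Lemma 4 to phases $0,\dots,j-2$, and the first claim to phase $j-1$. By Lemma 3(d), that phase has

$$\mathbb E\int W_1\,dP_0\le8H^2\big(2HM\varepsilon(2^{j-1})+1/K\big).$$

Together with (7), this bounds the expected regret of each episode in phase $j$ by

$$32H^4M\varepsilon(2^{j-1})+\frac{40H^3}K.$$

Since $\beta\le1/2$, we have $\sum_{i\ge 0:\,2^i\le x}2^{i(1-\beta)}\le4x^{1-\beta}$. Summing over phases,

$$R(K)\le\big(4H+256\,GH^4M\big)(JM)^\beta K^{1-\beta}+40H^3.$$

Now use $(JM)^\beta\le\sqrt{JM}$, $M=O(H\log AK)$ and the bound on $J$. This gives the regret bound of Theorem 3.

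All functions and active sets are evaluated only at observed states. Every quantity at $(h,s)$ is an arithmetic function of the offsets $b_h(s,a)$ and of the stored step-$h$ predictors at the $A$ points $\phi_h(s,a)$. A trained predictor does not refer to the value function that generated its labels, so there is no recursion across steps. There are at most $K$ predictors and $O(KH)$ observed states. This proves the computational claim.

Theorem 1 follows by using the predictor of Theorem 2 in Theorem 3. ∎

## C Proof of Theorem 4

### C.1 The MDP

A key $\omega$ consists of strings $\omega_{h,i}\in\{0,1\}^h$ for $h\le H$ and $i\in[8^H]$. The latent state at step $h$ is $w_h=(p_h,c_h)\in\{0,1\}^{h-1}\times\{0,1\}$. The empty string $p_1$ counts as zero, and each $c_h$ is a fresh fair bit. The state shown to the learner is

$$s_h=(h,\ i_h,\ w_h\oplus\omega_{h,i_h}),$$

where $i_h$ is a fresh uniform index.

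Actions are bits, $\phi_h(s,a)=(s,a)$ and $b_h=0$. Let $\chi_\omega(s,a)=1$ if decrypting $s$ gives $p=0$ and $c=a$, and let $\chi_\omega(s,a)=0$ otherwise. If $\chi_\omega(s_h,a_h)=1$, then $p_{h+1}=0$. Otherwise $p_{h+1}$ is a fresh uniform nonzero string. The only reward is $y_H=\chi_\omega(s_H,a_H)$, so the optimal value is $1$.

Let $\mathcal F_\omega$ consist of the functions

$$f_{\omega,u}=u_1\chi_\omega+u_0(1-\chi_\omega),\qquad u\in[-1,1]^2,$$

extended by zero at $\bot$. At each step, the outcome law depends on $(s,a)$ only through $\chi_\omega$. Hence Assumption 1 holds, which proves item 1.

### C.2 The Bandit Algorithm

We use two standard facts.

**Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Section 3.3). For predictions in $[-1,1]$ and labels in $[-2,2]$, square loss is $1/18$-exp-concave. On every data sequence, the weighted average forecaster has cumulative loss at most $-18\log\mathbb E\,e^{-\ell/18}$, where $\ell$ is the cumulative loss of an expert drawn from the prior.

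**Inverse gap weighting** (Foster and Rakhlin, 2020, 2023). For every $\hat r\in\mathbb R^m$ and $\gamma>0$, there is a distribution $p$ on the arms such that, for all $r\in\mathbb R^m$,

$$\mathbb E_{a\sim p}\big[\max_{a'}r_{a'}-r_a\big]\le\frac m\gamma+\gamma\,\mathbb E_{a\sim p}(\hat r_a-r_a)^2.$$

Given $T$, let $\Gamma$ be the grid of mesh $1/T$ in $[-1,1]^2$, so that $|\Gamma|=(2T+1)^2$. Put

$$\Lambda=18\big((H+1)\log|\Gamma|+H^2\log2\big),\qquad\Lambda'=\Lambda+18\log|\Gamma|+15.$$

Let $\ell_t(\omega,u)$ be the square loss of $f_{\omega,u}$ on the first $t$ selected points. The *public forecaster* runs exponential weights with the uniform prior over all keys and all $u\in\Gamma$. Let $\hat\ell_t$ be its loss.

$\mathsf{Alg}_\omega$ uses the public forecaster until the first $t$ with

$$\hat\ell_t-\min_{u\in\Gamma}\ell_t(\omega,u)>\Lambda.\tag{12}$$

It then switches to a fresh run of exponential weights over $\{f_{\omega,u}:u\in\Gamma\}$. It chooses arms by inverse gap weighting on forecasts plus offsets, with $\gamma=\sqrt{mT/\Lambda'}$.

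Against any grid point, its square-loss regret is at most $\Lambda+9$ up to the switch and $18\log|\Gamma|$ afterwards. Rounding to the grid costs at most $6$ in total. So its square-loss regret against $\mathcal F_\omega$ is at most $\Lambda'$.

On an $\mathcal F_\omega$-bandit, the expected sum of squared forecast errors equals the expected square-loss regret against the true function. The bandit regret is therefore at most

$$\frac{mT}\gamma+\gamma\Lambda'=2\sqrt{mT\Lambda'}=O\big(H\sqrt{mT\log2T}\big).$$

This proves item 2. Let $\mathsf{Alg}_0$ be the version that never switches. It does not depend on the key.

### C.3 No Reduction Finds the Reward

Draw $\omega$ uniformly, and draw all indices $i_h$ in advance. The probability that an index repeats at the same step is at most $HK^28^{-H}\le1/32$. Condition on indices with no such repetition.

Consider an *ideal experiment* in which queries are answered by $\mathsf{Alg}_0$ and the learner is shown zero rewards. Each key string is used at most once. We may therefore generate this experiment by drawing the ciphertexts independently and uniformly, and defining each used key string as the XOR of its ciphertext and latent state. The learner's transcript, including its actions and queries, is then independent of the bits $c_h$ and of the fresh nonzero strings.

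Condition on this transcript. The latent states of different episodes are independent. Within an episode, $p_h=0$ with probability $2^{-(h-1)}$, and otherwise $p_h$ is a uniform nonzero string. So each $w_h$ is uniform on $\{0,1\}^h$. This has two consequences:

- Each key string is uniform, and the key strings split into independent groups of size at most $H$.
- Each episode earns a true reward with probability $2^{-H}$.

Fix a prefix of a queried history, of length $t$, and fix $u\in\Gamma$. Each point other than $\bot$ involves one key string, so

$$X_u:=e^{-\ell_t(\omega,u)/18}=\lambda_0\prod_{h,i}\lambda_{h,i}(\omega_{h,i})$$

for a constant $\lambda_0>0$ and positive functions $\lambda_{h,i}$. Let $\bar X_u=\lambda_0\prod_{h,i}\mathbb E\lambda_{h,i}$ be the mean of this expression under a fully uniform key. Hölder's inequality within each group and independence between groups give

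$$\mathbb E\big[(X_u/\bar X_u)^{1/H}\ \big|\ \text{transcript}\big]\le1.$$

The public forecaster satisfies $\hat\ell_t\le-18\log(\bar X_u/|\Gamma|)$ for every $u$. Hence (12) implies that some $u$ has

$$X_u/\bar X_u>e^{\Lambda/18}/|\Gamma|=\big(2^H|\Gamma|\big)^H.$$

By Markov's inequality and a union bound over $\Gamma$, this has conditional probability at most $2^{-H}$.

There are at most $q$ prefixes. So, with conditional probability at least $1-(K+q)2^{-H}\ge3/4$, no prefix satisfies (12) and no episode earns a reward. On that event, the real experiment with the same randomness coincides with the ideal one.

The real learner therefore earns nothing with probability at least $3/4-1/32>1/2$. Its regret, averaged over $\omega$, is at least $K/2$, so this bound holds for some $\omega$. ∎
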